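# A SHORT PROOF OF FRANKOWSKA'S MULTIPLIER RULE BY EXPONENTIAL PENALIZATION OF THE COST

Claude

*Autonomous unpublished manuscript*

## Foreword

Frankowska's multiplier rule is a necessary condition for minimizing a lower semicontinuous function $J$ on a complete metric space subject to $G(u)\in K$. Here $G$ is continuous, $K$ is a closed subset of a Banach space with a Gâteaux differentiable norm, and the linearized constraint covers a ball up to a compact set.

This note proves the rule by applying Ekeland's principle to $e^{kJ(u)}+\|G(u)-x\|$ and differentiating two functions of one real variable. One argument gives all the conclusions, including those for which the original paper requires a second argument and a Fréchet differentiable norm.

## 1. Introduction

Control problems with constraints on the state or on its end points can often be written as

$$\text{minimize }\{J(u):\ u\in\mathcal U,\ G(u)\in K\}.\tag{1.1}$$

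The controls form a metric space $\mathcal U$, and the target $K$ is a possibly nonconvex subset of a Banach space $X$. Frankowska [7, Theorem 2.3] found a general condition under which a solution $u_0$ of (1.1) has a nonzero multiplier.

Her proof follows Fattorini [4] and Fattorini and Frankowska [6]. It applies Ekeland's principle [3] to

$$\Big(\max\{0,J(u)-J(u_0)+\varepsilon\}^2+\|G(u)-x\|^2\Big)^{1/2},\qquad (u,x)\in\mathcal U\times K.\tag{1.2}$$

Penalties of this form remain the usual tool [5], [10], [11]; see [8] for an approach through inverse mapping theorems. In [7] the square root is first expanded twice, to treat contingent directions. It is then expanded twice more, to treat directions of Clarke type. This second part needs uniform remainder estimates and a diagonal choice of step sizes, and for these the norm is assumed to be Fréchet differentiable.

We make two changes.

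*We penalize the cost exponentially.* Normalize $J(u_0)=0$ and replace (1.2) by $e^{kJ(u)}+\|G(u)-x\|$. Wherever this sum is less than $1$, we have $J(u)<0$, so optimality forces $G(u)\ne x$. The norm is thus differentiated only away from zero, and its derivative is a unit functional. The squares, the square root, the truncation and the case $G(u)=x$ all disappear.

*We test arbitrary directions.* We obtain an inequality for every direction, with an error term measuring how far it is from being contingent. The error vanishes on contingent directions and tends to zero on directions of Clarke type. This removes the second part of the proof in [7], together with its extra hypothesis.

The use of Ekeland's principle on $\mathcal U\times K$, and of a compact set to keep the limit multiplier nonzero, is taken from [6], [7]. Approximate directions are also an existing idea. The closest antecedents are the sequential derivates of McAsey and Mou [12] and of Mordukhovich and Mou [13], who prove multiplier rules on metric spaces under different hypotheses. For sets, see [14], [9], [1]. Exponential penalties are familiar for inequality constraints. Our contribution is to put such a penalty on the cost and to combine these ideas into a single short proof of the whole of Frankowska's theorem.

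Section 2 contains the statement and the proof, which rests only on Ekeland's principle and the Banach–Alaoglu theorem. Section 3 deduces the rule for all separable Banach spaces and shows that it fails in general Banach spaces.

## 2. Multiplier rule for a problem with a closed constraint set

Consider the problem

$$\text{minimize }\{J(u):\ u\in\mathcal U,\ G(u)\in K\}\tag{2.1}$$

under the following standing assumptions:

- $(\mathcal U,d)$ is a complete metric space;
- $X$ is a real Banach space whose norm is Gâteaux differentiable at every nonzero point;
- $K\subset X$ is closed and $G:\mathcal U\to X$ is continuous;
- $J:\mathcal U\to\mathbf R\cup\{+\infty\}$ is lower semicontinuous and is finite at some feasible point.

We write $B$ for the closed unit ball of $X$. The space $\mathbf R\times X$ carries the maximum norm, and $\pi_X$ is its projection onto $X$. The derivative $p\in X^*$ of the norm at $w\neq0$ has $\|p\|=1$, because the norm is $1$-Lipschitz and $\langle p,w\rangle=\|w\|$.

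Limits of sets are understood in Kuratowski's sense:

$$\liminf_\tau A_\tau=\{v:\lim_\tau\operatorname{dist}(v,A_\tau)=0\},\qquad \limsup_\tau A_\tau=\{v:\liminf_\tau\operatorname{dist}(v,A_\tau)=0\}.$$

The symbol $\to_K$ means convergence within $K$. As in [7], the limits $x'\to_Kx$ and $u'\to u$ allow $x'=x$ and $u'=u$.

**Definition 2.1.** The *contingent cone* and *Clarke's tangent cone* at $x\in K$ are

$$T_K(x)=\limsup_{h\to0+}\frac{K-x}{h},\qquad C_K(x)=\liminf_{x'\to_Kx,\ h\to0+}\frac{K-x'}{h}.$$

*Clarke's normal cone* $N_K(x)$ consists of the $\xi\in X^*$ that are nonpositive on $C_K(x)$.

**Definition 2.2.** Let $F=(J,G)$, defined on $D=\{u:J(u)<+\infty\}$. For $u\in D$ and $h>0$ put

$$\Delta_h(u)=\Big\{\frac{F(u')-F(u)}h:\ u'\in D,\ d(u',u)\le h\Big\}.$$

The *contingent variation* and the *variation* of $F$ at $u$ are

$$V_F(u)=\limsup_{h\to0+}\Delta_h(u),\qquad \mathcal V_F(u)=\liminf_{u'\to u,\ h\to0+}\Delta_h(u').$$

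Base points of variations of $F$ always range over $D$. The set $V_G(u)$ is defined in the same way from $G:\mathcal U\to X$.

**Theorem 2.3.** *Let $u_0$ solve (2.1) and put $x_0=G(u_0)$. Suppose there are $\rho,\gamma>0$ and a compact set $Q\subset X$ such that*

$$\rho B\subset\operatorname{cl}\Big(\pi_X\big(\overline{co}\,V_F(u)\cap([-\gamma,\gamma]\times X)\big)-\overline{co}\,\big(T_K(x)\cap\gamma B\big)+Q\Big)\tag{2.2}$$

*whenever $u\in D$ is near $u_0$ and $x\in K$ is near $x_0$. Then there are $\lambda\ge0$ and $\xi\in X^*$, not both zero, such that*

$$\lambda j+\langle\xi,g\rangle\ge0\quad\text{for all }(j,g)\in\mathcal V_F(u_0)\ \cup\ \liminf_{u\to u_0}\overline{co}\,V_F(u),\tag{2.3}$$

*and, for every $M>0$,*

$$\langle\xi,y\rangle\le0\quad\text{for all }y\in C_K(x_0)\ \cup\ \liminf_{x\to_Kx_0}T_K(x)\ \cup\ \liminf_{x\to_Kx_0}\overline{co}\,\big(T_K(x)\cap MB\big).\tag{2.4}$$

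*In particular, $\xi\in N_K(x_0)$.*

**Remark.** These are all the assertions of [7, Theorem 2.3]. (Formula (2.5) there is to be read with a polar sign, as its proof shows.) The assertions about $\mathcal V_F(u_0)$ and $N_K(x_0)$ are made in [7] only for Fréchet differentiable norms. Since $\mathcal V_F\subset V_F$, replacing $V_F$ by $\mathcal V_F$ in (2.2) or (2.3) gives a weaker theorem, which is therefore also covered.

The applications in [7] use the following variant.

**Theorem 2.4.** *Let $u_0$ solve (2.1), put $x_0=G(u_0)$, and let $J$ be Lipschitz near $u_0$. Let $Z(u)\subset\overline{co}\,V_G(u)$ be continuous at $u_0$ for the Hausdorff distance. Suppose there are $\rho,\gamma>0$ and a compact set $Q\subset X$ such that*

$$\rho B\subset\operatorname{cl}\Big(\overline{co}\,Z(u_0)-\overline{co}\,\big(T_K(x)\cap\gamma B\big)+Q\Big)\tag{2.5}$$

*for all $x\in K$ near $x_0$. Then the conclusions of Theorem 2.3 hold.*

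We use Ekeland's principle [3] in the following form. *Let $(W,d)$ be a complete metric space, let $f:W\to[0,+\infty]$ be lower semicontinuous, and let $f(a)\le\varepsilon^2$ with $\varepsilon>0$. Then some $b\in W$ satisfies $f(b)\le f(a)$, $d(a,b)\le\varepsilon$, and $f(b)\le f(w)+\varepsilon d(w,b)$ for all $w\in W$.*

**Proof of Theorem 2.3.** We may assume $J(u_0)=0$. If $J\ge0$ near $u_0$, then $j\ge0$ for all $(j,g)\in\overline{co}\,V_F(u_0)$. This set contains both sets in (2.3), so $(\lambda,\xi)=(1,0)$ works. Assume from now on that $J$ takes negative values arbitrarily near $u_0$.

*Step 1. Penalization.* For each $n\ge1$ choose $a_n$ with $J(a_n)<0$, $d(a_n,u_0)\le1/n$ and $\|G(a_n)-x_0\|<1/n^2$. Then choose $k_n>0$ so large that the nonnegative lower semicontinuous function

$$P_n(u,x)=e^{k_nJ(u)}+\|G(u)-x\|$$

satisfies $P_n(a_n,x_0)<1/n^2$. Apply Ekeland's principle on $\mathcal U\times K$ with the sum metric. It gives $(u_n,x_n)\to(u_0,x_0)$ with $P_n(u_n,x_n)<1$ and

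$$P_n(u_n,x_n)\le P_n(u,x)+\tfrac1n\big(d(u,u_n)+\|x-x_n\|\big)\quad\text{for all }(u,x)\in\mathcal U\times K.\tag{2.6}$$

In particular $J(u_n)<0$, so $u_n$ is infeasible and $w_n:=G(u_n)-x_n\ne0$. Let $\xi_n$ be the derivative of the norm at $w_n$, so that $\|\xi_n\|=1$. Put $\lambda_n=k_ne^{k_nJ(u_n)}>0$.

*Step 2. Two derivatives.* For arbitrary $v=(j,g)\in\mathbf R\times X$ and $y\in X$ define the finite numbers

$$\alpha_n(v)=\liminf_{h\to0+}\operatorname{dist}\big(v,\Delta_h(u_n)\big),\qquad \beta_n(y)=\liminf_{h\to0+}\operatorname{dist}\Big(y,\frac{K-x_n}h\Big).$$

We claim that

$$\lambda_nj+\langle\xi_n,g\rangle\ge-\frac1n-(1+\lambda_n)\,\alpha_n(v),\qquad \langle\xi_n,y\rangle\le\frac{\|y\|}n+2\beta_n(y).\tag{2.7}$$

Fix $n$ and $\delta>\alpha_n(v)$. For some arbitrarily small $h>0$ there is $u\in D$ with $d(u,u_n)\le h$ and $\|F(u)-F(u_n)-hv\|\le h\delta$. Inserting $(u,x_n)$ in (2.6) gives

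$$e^{k_nJ(u_n)}+\|w_n\|\le e^{k_n(J(u_n)+h(j+\delta))}+\|w_n+hg\|+h\delta+\frac hn.$$

The two sides agree at $h=0$, so the right derivative of the right side at $0$ is nonnegative:

$$0\le\lambda_n(j+\delta)+\langle\xi_n,g\rangle+\delta+\frac1n.$$

Letting $\delta\downarrow\alpha_n(v)$ proves the first inequality.

Now let $\delta>\beta_n(y)$. For some arbitrarily small $h>0$ there is $x\in K$ with $\|x-x_n-hy\|\le h\delta$. Inserting $(u_n,x)$ in (2.6) gives

$$\|w_n\|\le\|w_n-hy\|+h\delta+\frac hn(\|y\|+\delta).$$

Differentiating at $h=0$ as before yields $\langle\xi_n,y\rangle\le\|y\|/n+2\delta$. This proves the second inequality.

By definition, $\alpha_n$ vanishes on $V_F(u_n)$ and $\beta_n$ vanishes on $T_K(x_n)$. Continuous affine inequalities extend to closed convex hulls, so for every $M>0$

$$\begin{aligned}\lambda_nj+\langle\xi_n,g\rangle&\ge-1/n&&\text{for }(j,g)\in\overline{co}\,V_F(u_n),\\ \langle\xi_n,y\rangle&\le M/n&&\text{for }y\in\overline{co}\,\big(T_K(x_n)\cap MB\big).\end{aligned}\tag{2.8}$$

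*Step 3. A nonzero multiplier.* For large $n$, inclusion (2.2) holds at $(u_n,x_n)$. Take the supremum of the unit functional $-\xi_n$ over each side. By (2.8),

$$\rho\le\gamma\lambda_n+\frac{1+\gamma}n+\max_{q\in Q}|\langle\xi_n,q\rangle|.\tag{2.9}$$

By the Banach–Alaoglu theorem, a subnet of the bounded sequence $(\lambda_n,\xi_n)/(1+\lambda_n)$ converges weakly-$*$ to some $(\lambda,\xi)$ with $\lambda\ge0$. Boundedness makes this convergence uniform on compact sets. Divide (2.9) by $1+\lambda_n$ and pass to the limit along the subnet:

$$\rho(1-\lambda)\le\gamma\lambda+\max_{q\in Q}|\langle\xi,q\rangle|.$$

Hence $(\lambda,\xi)\ne0$.

*Step 4. The inequalities.* Since $(u_n,x_n)\to(u_0,x_0)$, the definition of the lower limit gives the following.

- If $v\in\mathcal V_F(u_0)$, then $\alpha_n(v)\to0$. If $y\in C_K(x_0)$, then $\beta_n(y)\to0$. For these vectors use (2.7).
- Any other $v$ in (2.3) is a norm limit of vectors $v_n\in\overline{co}\,V_F(u_n)$. Any other $y$ in (2.4) is a norm limit of vectors $y_n\in\overline{co}\,(T_K(x_n)\cap MB)$ for some fixed $M$. (For $y\in\liminf T_K(x)$, note that a convergent sequence is bounded.) Apply (2.8) to $v_n$ and $y_n$.

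In each case, divide by $1+\lambda_n$ and pass to the limit along the subnet. This gives (2.3) and (2.4). $\square$

**Proof of Theorem 2.4.** Hypothesis (2.2) was used only to obtain (2.9), so it suffices to replace that estimate.

Let $L$ be a Lipschitz constant of $J$ near $u_0$, and let $n$ be large. If $g\in V_G(u_n)$, the corresponding difference quotients of $J$ have a cluster point $j\in[-L,L]$, and $(j,g)\in V_F(u_n)$. By (2.8), $-\xi_n\le L\lambda_n+1/n$ on $V_G(u_n)$, and hence on $Z(u_n)$.

For large $n$ we also have $Z(u_0)\subset Z(u_n)+\frac\rho2B$. Taking the supremum of $-\xi_n$ in (2.5), with $x=x_n$, therefore gives

$$\frac\rho2\le L\lambda_n+\frac{1+\gamma}n+\max_{q\in Q}|\langle\xi_n,q\rangle|.$$

The rest of the proof is unchanged. $\square$

## 3. Multiplier rule in spaces with a nonsmooth norm

In this section we keep the standing assumptions of Section 2, except for differentiability of the norm.

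**Corollary 3.1.** *Theorem 2.3 holds for every separable Banach space $X$.*

**Proof.** Every separable Banach space has an equivalent norm that is Gâteaux differentiable away from zero [2, Chapter II]. Under an equivalent norm, the cones and variations stay the same, and (2.2) holds with a smaller $\rho$ and a larger $\gamma$. The conclusions are also unchanged, since (2.4) is asserted for every $M$. $\square$

In particular, under (2.2) the conclusion $\xi\in N_K(x_0)$ is available for $X=C[0,1]$ and $X=L^1(0,1)$. Neither space has an equivalent Fréchet differentiable norm, because a separable space with such a norm has a separable dual [2, Chapter II].

**Example 3.2.** *Theorem 2.3 fails for $X=\ell^1(\Gamma)$ when $\Gamma$ is uncountable.*

Fix a unit vector $z\in X$ and set

$$\mathcal U=\mathbf R,\qquad J(u)=|u|,\qquad G(u)=uz,\qquad K=\{x:\|x\|\ge1\}.$$

Then $u_0=1$ is a solution. Given $x\in K$ and $y\in B$, choose a coordinate unit vector $b$ supported outside the countable supports of $x$ and $y$. For $h>0$,

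$$\|x+h(y\pm b)\|=\|x+hy\|+h\ge1.$$

Thus $y\pm b\in T_K(x)\cap2B$, and so $B\subset\overline{co}\,(T_K(x)\cap2B)$ for every $x\in K$. Since $0\in V_F(u)$, condition (2.2) holds with $\rho=1$, $\gamma=2$ and $Q=\{0\}$.

Now (2.4) forces $\xi=0$. Also $(-1,-z)\in V_F(u)$ for every $u>0$, so (2.3) forces $\lambda=0$.
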